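\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A Dimension Threshold for the Synergy Gap of\\ Set-Point Navigation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large the synergy gap can be in the hybrid obstacle avoidance scheme of Wang and Tayebi, where a switching variable that flows between jumps shifts the set-point of a fixed potential field. We allow arbitrary smooth set-point maps and penalties, and finitely many equal spherical obstacles in $\R^n$ whose barriers act in disjoint balls of radius $\rho$. The answer changes abruptly when the dimension $r$ of the switching variable reaches $n$. For $r<n$, the known gap for one obstacle is optimal up to the thickness of the barrier, and many obstacles can force a doubly exponentially small gap. For obstacles with thin barriers at the vertices of $D$ nested cubes, the best gap with one reset value has exact order $\rho^{2^D-1}$ as $\rho\to0$. On a grid of $N$ obstacles with sufficiently large fixed spacing, even a gap of $2^{-N}$ requires $\Omega(N^{1/n}/\log N)$ reset values. For $r=n$, in contrast, one reset value yields a gap of at least $d^2/4$ for any number of obstacles, provided that the distance $d$ from the destination to the nearest obstacle center is at least $3\rho$. For $r=n+1$ our construction is asymptotically optimal as $\rho/d\to0$. The upper bounds do not cover switched terms that depend on the robot position.
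\end{abstract}

\section{Introduction}
This work concerns the quantitative limits of synergistic hybrid feedback for robot navigation with global asymptotic stability (GAS). A free space with spherical obstacles is not contractible, so a smooth navigation function has critical points other than the destination \cite{koditschek}. Synergistic feedback deals with such points by resetting a controller variable whenever the reset lowers the potential by a prescribed amount \cite{mayhew2011,mayhew2013}. The smallest decrease available at an undesired critical point is the \emph{synergy gap}. It limits the hysteresis that the controller can use, and thus the error that the switching test can tolerate.

Hybrid controllers for obstacle avoidance go back at least to \cite{sanfelice}. One group of designs alternates between a stabilizing mode and avoidance modes \cite{berkane,sawant}. Another group switches between potentials. The recent design in \cite{zhang} treats any finite number of separated discs in the plane. It assigns to each disc a bank of logical modes that warp the potential locally, and its gap is limited by the variation of the attractive potential on a circle around that disc. General existence results for synergistic Lyapunov functions are also available \cite{further}, but they do not determine the best gap within a given controller structure.

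A different mechanism lets the switching variable flow between jumps \cite{wang2022,casau}. Wang and Tayebi \cite{WT} develop it for a switching variable $\theta\in\R^r$ that is reset into a finite set $\Theta$. They apply it to one disc of radius $r_o$, centered at distance $d$ from the destination. There, a scalar rotation angle gives every gap below $2r_od$, even with a single reset value. The feedback is the nominal gradient law plus a term that depends on $\theta$ alone, so the hybrid part only has to supply a set-point to an unchanged potential field controller. This raises three questions: whether the gap can be enlarged, whether the structure extends to many obstacles, and whether anything is gained from the vector-valued variables that the general theory permits.

In this paper, we answer these questions for navigation functions with this set-point structure, among equal spherical obstacles in $\R^n$ whose barriers act in disjoint balls of radius $\rho$. The contributions are the following:
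\begin{itemize}
\item[1)] For $r<n$ and well-separated obstacles, we bound the gap by a quantity that is doubly exponentially small in the number of convex layers of obstacles served by one reset value (Theorem~\ref{thm:upper}). For a scalar variable, one reset value and small obstacles in general position, the bound is doubly exponential in the number of obstacles itself.
\item[2)] For $r<n$ and one obstacle, we show that the value $2r_od$ cannot be raised beyond $2\rho d$ with any number of reset values (Proposition~\ref{prop:single}).
\item[3)] For $r=n$, we construct a function with one reset value whose gap exceeds $d^2/4$ for any number of obstacles, where $d\ge3\rho$ is the distance to the nearest center. For $r=n+1$ the gap approaches $d^2/2$ as $\rho/d\to0$, which is optimal (Theorem~\ref{thm:vector}).
\item[4)] For sufficiently small obstacles with sufficiently thin barriers, we show that a scalar variable and one reset value always give a positive gap. This construction attains the exponent of Theorem~\ref{thm:upper} on explicit configurations (Corollaries~\ref{cor:cubes} and~\ref{cor:generic}).
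\end{itemize}
We are not aware of earlier upper bounds on the gap over this class, or of an earlier separation between scalar and vector-valued flowing variables in navigation. The proofs borrow three classical tools: min-max critical points \cite{ambrosetti}, convex layers \cite{chazelle}, and the displacement of critical points by a diffeomorphism, which also underlies angular warping \cite{mayhew2013}.

Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:upper} proves the upper bounds for $r<n$. Section~\ref{sec:design} gives the constructions and compares them with these bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $c\oplus w\mathbb{B}$ for the closed ball with center $c$ and radius $w$. The convex hull of a set $Q$ is $\conv Q$, and the Jacobian matrix of a map $\sigma$ is $\mathcal{D}\sigma$. A \emph{slab} is the closed region between two parallel hyperplanes, and its \emph{width} is their distance.

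\begin{defn}\label{def:depth}
For a finite set $Q\subset\R^n$ and $w>0$, let
\[
Q_1:=Q,\qquad Q_{k+1}:=\{o\in Q_k:\ o\oplus w\mathbb{B}\subset\conv Q_k\}.
\]
The \emph{$w$-depth} of $Q$ is the number of nonempty sets in this sequence.
\end{defn}
For small $w$, the $w$-depth is the number of convex layers of $Q$.

Throughout, $n\ge2$ and the destination is the origin. The obstacles are closed balls of radius $r_o>0$ centered at $o_1,\dots,o_N\in\R^n$, with $N\ge1$. We use the barrier of \cite{sanfelice,WT}, with thickness $r_s>0$ and an arbitrary weight $k_b>0$. With $\rho:=r_o+r_s$, it reads
\begin{equation}\label{eq:barrier}
B(p):=\sum_{i=1}^N\beta(\|p-o_i\|),\qquad
\beta(s):=\begin{cases}k_b(\rho-s)^2\ln\dfrac{r_s}{s-r_o},&r_o<s\le\rho,\\[1mm] 0,&s>\rho.\end{cases}
\end{equation}
As the free space we take the whole domain $\mathcal{X}:=\{p:\|p-o_i\|>r_o\text{ for all }i\}$ of $B$, on which $B$ is of class $C^2$. The nominal navigation function is $V_{nav}(p):=\frac12\|p\|^2+B(p)$. The following assumption is in force in every statement.

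\begin{assum}\label{ass:disjoint}
The balls $\B_i:=o_i\oplus\rho\mathbb{B}$ are pairwise disjoint and do not contain the origin.
\end{assum}
We set
\[
d:=\min_i\|o_i\|,\qquad R:=\max_i\|o_i\|+\rho,\qquad \ell:=\min_{i\ne j}\|o_i-o_j\|.
\]

\subsection{Hybrid Systems Framework}
Let $\V:\mathcal{X}\times\R^r\to\R$ be of class $C^2$, be positive definite with respect to $(0,0)$, and have compact sublevel sets. Let $C_{\V}$ be its set of critical points. For a finite nonempty set $\Theta\subset\R^r$ of \emph{reset values}, define
\begin{equation}\label{eq:gap}
\mu(p,\theta):=\V(p,\theta)-\min_{\bar\theta\in\Theta}\V(p,\bar\theta),\qquad
\gap(\V,\Theta):=\inf_{C_{\V}\setminus\{(0,0)\}}\mu .
\end{equation}
A positive gap means that $\V$ is a synergistic navigation function in the sense of \cite[Definition~3]{WT}. For the single integrator $\dot p=u$ and gains $k_p,k_\theta>0$, the associated closed loop is the hybrid system \cite{goebel}
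\begin{equation}\label{eq:loop}
\begin{cases}
\dot p=-k_p\nabla_p\V(p,\theta),\quad \dot\theta=-k_\theta\nabla_\theta\V(p,\theta),&\mu(p,\theta)\le\delta,\\
p^+=p,\quad \theta^+\in\arg\min_{\bar\theta\in\Theta}\V(p,\bar\theta),&\mu(p,\theta)\ge\delta.
\end{cases}
\end{equation}
Suppose that $0<\delta<\gap(\V,\Theta)$. The function $\V$ does not increase during flows and drops by at least $\delta$ at each jump. Every maximal solution therefore stays in a compact sublevel set, away from the obstacles, and jumps finitely often. It then approaches the critical points in the flow set, of which $(0,0)$ is the only one. This is the argument of \cite[Theorem~1 and Proposition~3]{WT}, and it gives collision-free navigation and GAS for all $n$, $r$ and $N$.

\subsection{Problem Statement and Motivation}
\begin{defn}\label{def:setpoint}
A \emph{set-point navigation function of order $r\ge1$} is a function
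\begin{equation}\label{eq:class}
\V(p,\theta)=\tfrac12\|p-\sigma(\theta)\|^2+B(p)+h(\theta)
\end{equation}
on $\mathcal{X}\times\R^r$, with smooth $\sigma:\R^r\to\R^n$ and $h:\R^r\to\R$, that is positive definite with respect to $(0,0)$ and has compact sublevel sets.
\end{defn}
Since $\V$ and $\nabla_p\V$ vanish at $(0,0)$, one has $\sigma(0)=0$ and $h(0)=0$. The control input generated by \eqref{eq:class} is
\begin{equation}\label{eq:input}
u=-k_p\nabla V_{nav}(p)+k_p\sigma(\theta).
\end{equation}
Conversely, because $\mathcal{X}$ is connected, every function whose gradient feedback has the form \eqref{eq:input} is of the form \eqref{eq:class}. The design in \cite{WT} is the case $n=2$, $N=r=1$, $\sigma(\theta)=(I_2-\mathcal{R}(\theta))^\top o_1$ and $h(\theta)=\gamma_\theta\theta^2/2$, where $\mathcal{R}(\theta)$ is the rotation by $\theta$. Replacing the rotation in its attractive term by any family of rigid motions again gives the form \eqref{eq:class}.

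Our objective is to estimate
\begin{equation}\label{eq:opt}
\delta^*(r,L):=\sup\{\gap(\V,\Theta):\ \V\text{ is a set-point navigation function of order }r,\ |\Theta|\le L\}.
\end{equation}
The designer may use full knowledge of the obstacles, and no bound is placed on $\sigma$, $h$ or their derivatives. The gap cannot be inflated by rescaling, since $\V(\cdot,0)=V_{nav}$. The value $\delta^*(r,L)$ is nondecreasing in $L$. It is also nondecreasing in $r$, because one can append a coordinate to $\theta$, add its square to $h$, and reset it to zero.

\section{Upper Bounds on the Synergy Gap}\label{sec:upper}
\subsection{Saddle Points of a Shifted Potential}
For $t\ge0$, let $s(t)$ be the minimizer in
\begin{equation}\label{eq:M}
M(t):=\min_{s>r_o}\big\{\tfrac12(t+s)^2+\beta(s)\big\}.
\end{equation}
For a set-point $c\in\R^n$ and $t=\|o_i-c\|$, define
\[
S_i(c):=\{o_i+s(t)e:\ \|e\|=1,\ o_i-c=te\}.
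\]
If $c\neq o_i$, this set consists of one point, located behind the obstacle as seen from $c$, and we identify it with that point. If $c=o_i$, it is a sphere.

\begin{lem}\label{lem:saddle}
The following statements hold.
\begin{itemize}
\item[1)] The minimizer $s(t)$ is unique and smooth, with $r_o<s(t)<\rho$ and $0<-s'(t)\le(\rho-s(t))/(t+\rho)$. Moreover, $M'(t)=t+s(t)$.
\item[2)] Every $p\in S_i(c)$ solves $p-c+\nabla B(p)=0$. If a solution $p$ belongs to none of the sets $S_i(c)$, then either $p=c$ and $c$ lies in the interior of no $\B_i$, or $c\in\B_i\setminus\{o_i\}$ for some $i$ and $p-c$ is a positive multiple of $c-o_i$.
\item[3)] If $p\in S_i(c)$ and $p'\in S_i(c')$, then $\|o_i-c\|\,\|p-p'\|\le2\rho\|c-c'\|$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:saddle}.\end{proof}

Given a set-point navigation function $\V$, its value at $(p,\theta)$ with $p\in S_i(\sigma(\theta))$ is
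\begin{equation}\label{eq:mi}
m_i(\theta):=M(\|o_i-\sigma(\theta)\|)+h(\theta).
\end{equation}
The barrier and the quadratic term in $p$ cancel in a difference $\V(p,\bar\theta)-\V(p,\theta)$. We regard such a difference as an affine function of $p$ on all of $\R^n$.

\begin{lem}\label{lem:minmax}
For every set-point navigation function and every $i$, the following statements hold.
\begin{itemize}
\item[1)] The function $m_i$ has compact sublevel sets. Where $\sigma(\theta)\ne o_i$, it is smooth and $\nabla m_i(\theta)=\nabla_\theta\V(p,\theta)$ with $p=S_i(\sigma(\theta))$.
\item[2)] Let $\theta$ be a local minimizer of $m_i$. If $r<n$ or $\sigma(\theta)\ne o_i$, then $(p,\theta)\in C_{\V}$ for some $p\in S_i(\sigma(\theta))$.
\item[3)] Given $\theta$ and $\bar\theta$, the affine function $a:=\V(\cdot,\bar\theta)-\V(\cdot,\theta)$ has gradient $v:=\sigma(\theta)-\sigma(\bar\theta)$, and there is $q\in\B_i$ such that
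\[
m_i(\bar\theta)-m_i(\theta)=a(q),\qquad
\|o_i-\sigma(\bar\theta)\|\,\|q-p\|\le3\rho\|v\|\quad\text{for all }p\in S_i(\sigma(\theta)).
\]
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:minmax}.\end{proof}

\subsection{Doubly Exponential Decay among Many Obstacles}
For $r<n$, Lemma~\ref{lem:minmax} attaches a critical point to every obstacle. Except at a few obstacles, the decrease obtained by a reset there is at most quadratic in the displacement of the set-point. The same displacement changes the potential at the surrounding obstacles to first order. Comparing the two effects squares the bound on the gap from one layer of obstacles to the next, which leads to the first main result.

\begin{thm}\label{thm:upper}
Let $N\ge2$ and $6\rho\le w\le\ell$, and let $D\ge1$ be an integer. Suppose that one of the following conditions holds:
\begin{itemize}
\item[C1)] $r<n$, and whenever at most $L$ centers are discarded and the others are divided into at most $L$ classes, some class has $w$-depth at least $D$;
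\item[C2)] $r=L=1$, no $n+1$ centers lie in a slab of width less than $w$, and $D=\lceil(N-1)/(2n)\rceil$.
\end{itemize}
Then, for every integer $J$ with $0\le J<D$,
\begin{equation}\label{eq:main}
\delta^*(r,L)\le4\rho R\left(\frac{64\rho^2R}{2^Jw^3}\right)^{2^{D-J-1}-1}.
\end{equation}
\end{thm}

\begin{proof}
It suffices to consider a pair $(\V,\Theta)$ with $|\Theta|\le L$ and positive gap.

\emph{Step 1: estimates at one obstacle.} This step uses only $r<n$. Let $\theta_i$ be a global minimizer of $m_i$. By Lemma~\ref{lem:minmax}, there is $p_i\in S_i(\sigma(\theta_i))$ with $(p_i,\theta_i)\in C_{\V}$, and $p_i\ne0$ by Assumption~\ref{ass:disjoint}. Let $\bar\theta_i$ minimize $\V(p_i,\cdot)$ over $\Theta$, and put
\begin{gather*}
a_i:=\V(\cdot,\bar\theta_i)-\V(\cdot,\theta_i),\qquad v_i:=\sigma(\theta_i)-\sigma(\bar\theta_i),\qquad t_i:=\|o_i-\sigma(\bar\theta_i)\|,\\
G_i:=m_i(\bar\theta_i)-m_i(\theta_i)\ge0,\qquad E_i:=G_i+\mu(p_i,\theta_i)=m_i(\bar\theta_i)-\V(p_i,\bar\theta_i).
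\end{gather*}
Then $E_i\ge G_i$ and $E_i\ge\gap(\V,\Theta)>0$. We have $\mu(p_i,\theta_i)=-a_i(p_i)$, and $G_i=a_i(q)$ for the point $q$ of Lemma~\ref{lem:minmax}. Hence $E_i=\langle v_i,q-p_i\rangle$ with $q,p_i\in\B_i$, which gives
\begin{equation}\label{eq:quad}
E_i\le2\rho\|v_i\|,\qquad t_iE_i\le3\rho\|v_i\|^2.
\end{equation}
In particular, $v_i\neq0$. With $s_i:=\|p_i-o_i\|$, \eqref{eq:M} and the triangle inequality give
\begin{align}
m_i(\bar\theta_i)&\le\tfrac12(t_i+s_i)^2+\beta(s_i)+h(\bar\theta_i),\label{eq:up}\\
\V(p_i,\bar\theta_i)&\ge\tfrac12(t_i-s_i)^2+\beta(s_i)+h(\bar\theta_i).\label{eq:down}
\end{align}
Thus $E_i\le2\rho t_i$. If $\sigma(\bar\theta_i)$ lies in one of the balls $\B_j$, then $t_i\le2R$. Otherwise $h(\bar\theta_i)=\V(\sigma(\bar\theta_i),\bar\theta_i)\ge0$. Since $m_i(\theta_i)\le m_i(0)\le\frac12(\|o_i\|+s_i)^2+\beta(s_i)$, \eqref{eq:down} then yields
\begin{equation}\label{eq:far}
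0<\mu(p_i,\theta_i)\le\tfrac12(\|o_i\|+s_i)^2-\tfrac12(t_i-s_i)^2,
\end{equation}
so that $t_i\le\|o_i\|+2\rho\le2R$. In both cases,
\begin{equation}\label{eq:start}
t_i\le2R,\qquad E_i\le2\rho t_i\le4\rho R.
\end{equation}

\emph{Step 2: the recursion.} Call an index $j$ \emph{regular} if $t_j\ge w/2$. Since $w\le\ell$, each reset value equals $\bar\theta_j$ for at most one index $j$ that is not regular. Define the increasing function
\[
\Gamma(E):=\min\{E/2,\ 16\rho E^2/w^3\},\qquad E>0.
\]
The inequality $w\ge6\rho$ implies $w-2\rho\ge2w/3\ge4\rho$. Therefore \eqref{eq:quad} shows that, for regular $j$,
\begin{equation}\label{eq:rec}
(w-2\rho)\|v_j\|\le E_i\quad\Longrightarrow\quad E_j\le\min\Big\{\frac{E_i}{2},\ \frac{6\rho}{w}\cdot\frac{9E_i^2}{4w^2}\Big\}\le\Gamma(E_i).
\end{equation}
In the next two steps we find a regular index $j$ with
\begin{equation}\label{eq:chain}
E_j\le\Gamma^{D-1}(4\rho R),
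\end{equation}
where $\Gamma^k$ denotes the $k$-th iterate of $\Gamma$.

\emph{Step 3: condition C1.} Discard the centers whose indices are not regular, and classify the others according to $\bar\theta_i$. Some class $Q$, with common reset value $\bar\theta$, has $Q_D\ne\emptyset$ in the notation of Definition~\ref{def:depth}. Let $o_j\in Q_{k+1}$. The point $o_j+wv_j/\|v_j\|$ lies in $\conv Q_k$, so there is $o_i\in Q_k$ with $\langle v_j,o_i-o_j\rangle\ge w\|v_j\|$. Apply part 3) of Lemma~\ref{lem:minmax} to the pair $(\theta_j,\bar\theta)$ at each of the obstacles $i$ and $j$. Since $\theta_i$ minimizes $m_i$, we obtain $q\in\B_i$ and $q'\in\B_j$ with
\[
a_j(q)=m_i(\bar\theta)-m_i(\theta_j)\le G_i,\qquad a_j(q')=G_j\ge0.
\]
Consequently,
\[
E_i\ge a_j(q)-a_j(q')=\langle v_j,q-q'\rangle\ge(w-2\rho)\|v_j\|.
\]
By \eqref{eq:start}, \eqref{eq:rec} and induction on $k$, every $o_j\in Q_k$ satisfies $E_j\le\Gamma^{k-1}(4\rho R)$. This proves \eqref{eq:chain}.

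\emph{Step 4: condition C2.} Here $\Theta=\{\bar\theta\}$, the numbers $t_i$ do not depend on the choice of $\theta_i$, and at least $N-1$ indices are regular. For regular $i$ one has $m_i'(\bar\theta)\ne0$, since otherwise $(S_i(\sigma(\bar\theta)),\bar\theta)$ would be an undesired critical point with $\mu=0$. Let the compact interval $I_i$ be the connected component of $\{\theta:m_i(\theta)\le m_i(\bar\theta)\}$ that contains $\bar\theta$.

We now choose $\theta_i$ anew, as a minimizer of $m_i$ over $I_i$. Then $m_i(\theta_i)<m_i(\bar\theta)$, so $\theta_i$ is interior to $I_i$ and is a local minimizer. Define $p_i,a_i,v_i,G_i,E_i$ from this $\theta_i$ as in Step~1. Apart from $G_i\ge0$, that step used global minimality only to bound $t_i$. Hence \eqref{eq:quad}, \eqref{eq:start} and \eqref{eq:rec} remain valid.

Some number $K\ge(N-1)/2>(D-1)n$ of these $\theta_i$ lie on the same side of $\bar\theta$. Relabel them so that $|\theta_1-\bar\theta|\ge\dots\ge|\theta_K-\bar\theta|$, and let $n<j\le K$. For each $i\in\{j-n,\dots,j\}$ one has $\theta_j\in I_i$, so Lemma~\ref{lem:minmax} gives $q_i\in\B_i$ with
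\[
0\le a_j(q_i)=m_i(\bar\theta)-m_i(\theta_j)\le G_i.
\]
By the slab condition, two of these $n+1$ indices satisfy $\langle v_j,o_i-o_{i'}\rangle\ge w\|v_j\|$. It follows that $E_i\ge a_j(q_i)-a_j(q_{i'})\ge(w-2\rho)\|v_j\|$, and hence $E_j\le\Gamma(E_i)$. This forces $i\ne j$, so $j-n\le i<j$. Starting from $j=K$, the passage from $j$ to $i$ can be made $D-1$ times. This proves \eqref{eq:chain} with $j=K$.

\emph{Step 5: conclusion.} In \eqref{eq:chain}, bound $\Gamma$ by its first term $J$ times and then by its second term $D-J-1$ times. With $E:=2^{-J}4\rho R$, this gives
\[
\gap(\V,\Theta)\le E_j\le E\,(16\rho E/w^3)^{2^{D-J-1}-1},
\]
which implies \eqref{eq:main}.
\end{proof}

\begin{rem}
Under C1, the inequality $r<n$ enters only through part 2) of Lemma~\ref{lem:minmax}. Under the geometric part of C1, the bound thus holds in every order $r$ for those functions whose set-point map $\sigma$ omits the obstacle centers. In such a workspace, a design that beats \eqref{eq:main} must let its set-point enter an obstacle.
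\end{rem}

\begin{rem}
For $L=1$, the bound translates directly into sensitivity to measurement errors. Let $\bar\delta$ be the right-hand side of \eqref{eq:main}, and let $j$ be as in \eqref{eq:chain}. The affine function $\mu(\cdot,\theta_j)$ is at most $E_j\le\bar\delta$ at $p_j$, and its slope is $\|v_j\|\ge\sqrt{E_j}$ by \eqref{eq:quad}. A constant error of norm at most $\sqrt{\bar\delta}$ in the position used by the switching test can therefore make the measured value of $\mu$ zero. The closed loop \eqref{eq:loop} then rests at $(p_j,\theta_j)$, whatever $\delta$, $k_p$ and $k_\theta$ are.
\end{rem}

\subsection{A Single Obstacle}
Step~1 of the proof also shows that the rotation in \cite{WT} leaves almost no room for improvement when $r<n$.

\begin{prop}\label{prop:single}
If $N=1$ and $r<n$, then $2r_od\le\delta^*(r,L)\le2(r_o+r_s)d$ for every $L\ge1$.
\end{prop}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

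\section{Navigation Functions with One Reset Value}\label{sec:design}
Both constructions in this section use $\Theta=\{0\}$. A jump then returns the controller to the nominal potential, and $\mu(p,\theta)=\V(p,\theta)-V_{nav}(p)$.

\subsection{Vector-Valued Switching Variable}
For $r\ge n$, the minimum of $m_i$ can occur where $\sigma(\theta)=o_i$ without producing a critical point. The undesired critical points can then be detached from the obstacles and collected in a region where one reset serves all of them.

\begin{thm}\label{thm:vector}
For all $r$ and $L$ one has $\delta^*(r,L)\le\frac12(d+\rho)^2$. If $d\ge3\rho$, then for any number of obstacles
\begin{equation}\label{eq:vector}
\delta^*(n,1)\ge\tfrac14(d+r_o)^2,\qquad
\delta^*(n+1,1)\ge\tfrac12(d+r_o)^2-\tfrac12(\rho+r_o)^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $\|o_1\|=d$, and let $\V$ be any set-point navigation function. The sphere $\partial\B_1\times\{0\}$ lies in the compact set $\{\V\le\frac12(d+\rho)^2\}$. Suppose that $(0,0)$ is the only critical point in this set. The negative gradient flow then carries the sphere uniformly to $(0,0)$. Its $p$-component deforms $\partial\B_1$, within $\R^n\setminus\{o_1\}$, into a small ball around the origin, which is impossible. The set thus contains an undesired critical point, and the upper bound follows from $\mu\le\V$.

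We turn to \eqref{eq:vector}. Fix $0<T<d-\rho$ and $0<H<(d+r_o)T-T^2/2$. Choose a smooth function $b$ on $[0,\infty)$, equal to a multiple of $t^2$ near $0$, such that
\[
0<b'(t)<d+r_o-t\ \text{ on }(0,T),\qquad b=H\ \text{ on }[T,\infty).
\]
For $r=n$, write $\theta=z$ and set
\[
h_0(\theta):=b(\|z\|),\qquad \mathcal{K}:=\{\|z\|\le T\}.
\]
For $r=n+1$, write $\theta=(z,\zeta)\in\R^n\times\R$ and set
\[
h_0(\theta):=H-\chi(\zeta)\big(H-b(\|z\|)\big),\qquad\mathcal{K}:=\{\|z\|\le T,\ |\zeta|\le1\}.
\]
Here $\chi:\R\to[0,1]$ is smooth and supported in $[-1,1]$, with $\chi(0)=1$ and $\zeta\chi'(\zeta)\le0$. In both cases $h_0\ge0$, $h_0(0)=0$, and
\begin{equation}\label{eq:h0}
h_0=H\text{ outside }\mathcal{K},\qquad\langle\nabla h_0(\theta),\theta\rangle\ge0,\qquad\|\nabla_zh_0(\theta)\|\le b'(\|z\|).
\end{equation}

Next, choose a smooth function $F_1:\R^n\to\R$, positive away from the origin, that equals $\|z\|^2$ near $\{\|z\|\le T\}$, equals $1+\rho^2-\|z-o_i\|^2$ near each $\B_i$, and equals $\|z\|$ for large $\|z\|$. Its critical points in these regions are nondegenerate. After a small compactly supported perturbation elsewhere, $F_1$ is a Morse function \cite{hirsch}, and so has finitely many critical points. Let $F_2:=F_1(z)$ if $r=n$, and $F_2:=F_1(z)+\zeta^2$ if $r=n+1$. The open set
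\[
U:=\{\theta\in\R^r\setminus\mathcal{K}:\ z\notin\B_1\cup\dots\cup\B_N\}
\]
is connected and contains finitely many critical points of $F_2$.

On a connected manifold of dimension at least two, any finite set can be mapped onto any other set of the same cardinality by a compactly supported diffeomorphism \cite{michor}. Given a nonempty open set $U_0\subset U$, we can therefore choose a diffeomorphism $\Phi$ of $\R^r$, compactly supported in $U$, such that all critical points of $F:=F_2\circ\Phi$ in $U$ lie in $U_0$. Define
\[
\sigma(\theta):=z,\qquad h:=h_0+\epsilon F,\qquad\epsilon>0.
\]
The function $h$ is positive definite and proper, so \eqref{eq:class} is a set-point navigation function. The gradient $\nabla_zF$ is bounded, and $\max\{d-t,0\}+r_o-b'(t)$ has a positive lower bound on $[0,\infty)$. By \eqref{eq:h0}, we can fix $\epsilon$ so small that
\begin{equation}\label{eq:slope}
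\|\nabla_zh(\theta)\|<\max\{d-\|z\|,0\}+r_o\le\|o_i-z\|+r_o\quad\text{for all }\theta\text{ and }i.
\end{equation}

Let $(p,\theta)$ be a critical point of $\V$. Then $p-z+\nabla B(p)=0$ and $\nabla_zh(\theta)=p-z$. We go through the cases in part 2) of Lemma~\ref{lem:saddle}. If $p\in S_i(z)$, then $\|p-z\|>\|o_i-z\|+r_o$, which contradicts \eqref{eq:slope}. If $z\in\B_i\setminus\{o_i\}$, then $\nabla_zh=-2\epsilon(z-o_i)$, so $p-z$ is neither zero nor a positive multiple of $z-o_i$. The only remaining possibility is that $p=z$ lies outside all the balls $\B_i$ and $\nabla h(\theta)=0$.

On $\mathcal{K}$ one has $\langle\nabla h,\theta\rangle\ge2\epsilon\|\theta\|^2$, and on $U$ one has $\nabla h=\epsilon\nabla F$. Every undesired critical point therefore satisfies $\theta\in U_0$ and
\[
\mu(p,\theta)=h(\theta)-\tfrac12\|z\|^2\ge H-\tfrac12\|z\|^2.
\]
For $r=n$, take $T=(d+r_o)/2$, which is admissible since $d\ge3\rho$, and let $U_0$ be an arbitrarily thin shell around $\mathcal{K}$. For $r=n+1$, let $U_0$ be an arbitrarily small ball around $(z,\zeta)=(0,2)$, and let $T$ tend to $d-\rho$. Letting $H$ tend to $(d+r_o)T-T^2/2$ gives \eqref{eq:vector}.
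\end{proof}

\begin{rem}
The construction uses the obstacle positions, and $\Phi$ is not given in closed form. Theorem~\ref{thm:vector} concerns the gap only and asserts no rate of convergence.
\end{rem}

\subsection{Scalar Switching Variable}
To match Theorem~\ref{thm:upper}, it is enough to move the set-point along a line segment. Let $\nu$ be a unit vector and let $\tau>0$ be such that $\{t\nu:|t|\le\tau\}$ meets no $\B_i$. Let $\alpha_i(t)$ be the angle between $\nu$ and $o_i-t\nu$, and define
\begin{equation}\label{eq:x}
x_i(t):=\langle\nu,S_i(t\nu)\rangle=\langle\nu,o_i\rangle+s(\|o_i-t\nu\|)\cos\alpha_i(t),\qquad|t|\le\tau.
\end{equation}
With $s$ and $s'$ evaluated at $\|o_i-t\nu\|$, differentiation and part 1) of Lemma~\ref{lem:saddle} give
\begin{equation}\label{eq:xprime}
x_i'=-s'\cos^2\alpha_i-\frac{s\sin^2\alpha_i}{\|o_i-t\nu\|}\le\frac{r_s\cos^2\alpha_i-r_o\sin^2\alpha_i}{\|o_i-t\nu\|}.
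\end{equation}

\begin{prop}\label{prop:scalar}
Suppose that there are $\lambda,X>0$ and an integer $D\ge1$ such that, on $[-\tau,\tau]$,
\begin{itemize}
\item[A1)] $\tau<|x_i|\le X$ and $x_i'\le-\lambda$ for every $i$;
\item[A2)] any two of the functions $x_i$ are either identical or nowhere equal, and there are at most $D$ distinct positive ones and at most $D$ distinct negative ones.
\end{itemize}
Then
\[
\delta^*(1,1)\ge\frac{X\tau}{2}\left(\frac{\lambda\tau}{8X}\right)^{2^D-1}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:scalar}.\end{proof}

\subsection{Examples}
The first example shows that both the exponent in Theorem~\ref{thm:upper} and the threshold $r=n$ are exact in every dimension.

\begin{cor}[Nested cubes]\label{cor:cubes}
Let the centers be the $2^nD$ points $j\omega$ with $j\in\{1,\dots,D\}$ and $\omega\in\{-1,1\}^n$. Suppose that $\rho\le1/(6D)$ and $r_s\le r_o/4$. Then, for $1\le r<n$,
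\[
\frac14\left(\frac{\rho}{512\sqrt n\,D^2}\right)^{2^D-1}\le\delta^*(r,1)\le\big(12\sqrt n\,D^2\rho\big)^{2^D-1},
\]
whereas $\delta^*(r,1)\ge n/4$ for $r\ge n$.
\end{cor}
\begin{proof}See Appendix~\ref{app:cubes}.\end{proof}

For instance, with twenty discs on five nested squares, the best gap with one reset value has order $\rho^{31}$ for a scalar variable, and is at least $1/2$ for a planar one. The next result shows that the scalar case with one reset value behaves in this way for every configuration in general position.

\begin{cor}[Arbitrary centers]\label{cor:generic}
Fix $N\ge2$ distinct nonzero centers. There are constants $c,C,\rho_0,\kappa_0>0$, depending only on the centers, such that the following statements hold whenever $\rho\le\rho_0$ and $r_s\le\kappa_0r_o$.
\begin{itemize}
\item[1)] One has $\delta^*(1,1)\ge c\rho^{2^N-1}$.
\item[2)] If no $n+1$ centers lie on a hyperplane, then $\delta^*(1,1)\le C\rho^{2^D-1}$ with $D=\lceil(N-1)/(2n)\rceil$.
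\item[3)] If $n=2$ and the centers are the vertices of a regular $4D$-gon centered at the origin, then $c\rho^{2^D-1}\le\delta^*(1,1)\le C\rho^{2^D-1}$.
\end{itemize}
\end{cor}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\begin{rem}
The flow of $\theta$ is essential in part 1). Suppose that $\theta$ is a logical variable with $L$ values, so that every $p\in S_i(\sigma(\theta))$ is an undesired critical point, and that the gap is positive. Let $\theta_i$ minimize $m_i$ over these values. With the notation of Step~1 in the proof of Theorem~\ref{thm:upper}, one has $a_i(p_i)<0\le a_i(q)$. Hence $\B_i$ meets a hyperplane on which two of the $L$ potentials agree, and there are at most $L(L-1)/2$ such hyperplanes. If no hyperplane meets $n+1$ of the balls, it follows that $N\le nL(L-1)/2$.
\end{rem}

The last example keeps the size of the obstacles fixed and allows many reset values.

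\begin{cor}[Grids]\label{cor:grid}
Let the centers form a translate of $\ell\{1,\dots,g\}^n$, with $g\ge2$, whose convex hull contains the origin. Suppose that $\ell\ge6\sqrt n\,\rho$. Then, for $r<n$ and every $L$,
\[
\delta^*(r,L)\le8\rho R\cdot2^{-\Lambda},\qquad\Lambda:=\frac{2^{g/(2nL)}}{32ng}.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:grid}.\end{proof}

For fixed $n$, $\rho$ and $\ell$, and with $N=g^n$, a gap of $2^{-N}$ thus requires $L=\Omega(N^{1/n}/\log N)$ when $r<n$. If the origin is the center of a grid cell, then $d=\sqrt n\,\ell/2\ge3\rho$, and Theorem~\ref{thm:vector} gives $\delta^*(n,1)\ge n\ell^2/16$ for every $N$.

\section{Conclusion}
Shifting the set-point of a fixed potential field with a flowing switching variable was shown in \cite{WT} to give global navigation around one disc. We have determined how far this structure extends among equal spherical obstacles with disjoint barriers. If the switching variable has fewer components than the position, the gap of \cite{WT} is optimal up to the barrier thickness, and many obstacles can force a doubly exponentially small gap unless the number of reset values grows. With as many components as the position, and with $d\ge3\rho$, one reset value gives a gap of the optimal order $d^2$ for any number of obstacles. The exact dependence of the gap on the number of reset values for $r<n$, and the convergence rates compatible with a large gap for $r\ge n$, remain open.

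\appendices
\section{Proof of Lemma~\ref{lem:saddle}}\label{app:saddle}
On $(r_o,\rho]$, let
\[
\psi(s):=-\beta'(s)=k_b\Big(2(\rho-s)\ln\frac{r_s}{s-r_o}+\frac{(\rho-s)^2}{s-r_o}\Big).
\]
Each summand is a product of nonnegative, decreasing, convex functions. Hence $\psi$ is convex and decreases from $+\infty$ to $\psi(\rho)=0$. The function minimized in \eqref{eq:M} is therefore strictly convex, and $s(t)$ is the unique solution in $(r_o,\rho)$ of $\psi(s)=t+s$. The implicit function theorem shows that $s$ is smooth with $-s'=1/(1+|\psi'(s)|)$, and $M'=t+s$ follows. Convexity gives $|\psi'(s)|\ge\psi(s)/(\rho-s)=(t+s)/(\rho-s)$. This proves part 1).

Outside the interiors of the balls $\B_i$ one has $\nabla B=0$, and the equation in part 2) reads $p=c$. For $p=o_i+se$ with $\|e\|=1$ and $r_o<s<\rho$, it reads $p-c=\psi(s)e$, or equivalently $o_i-c=(\psi(s)-s)e$. The solutions with $\psi(s)\ge s$ are exactly the points of $S_i(c)$. If $\psi(s)<s$, then $c-o_i=(s-\psi(s))e$ with $0<s-\psi(s)<\rho$, and $p-c$ is a positive multiple of this vector. This proves part 2).

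For part 3), write $p=o_i+s(t)e$ and $p'=o_i+s(t')e'$, where $o_i-c=te$ and $o_i-c'=t'e'$. We prove the inequality with $\max\{t,t'\}$ in place of $t$, so we may assume that $t\ge t'$. Then $t-t'\le\|c-c'\|$ and
\[
t\|e-e'\|\le\|te-t'e'\|+(t-t')\le2\|c-c'\|.
\]
By part 1), the ratio $(\rho-s(t))/(t+\rho)$ is nonincreasing in $t$, and so
\[
0\le s(t')-s(t)\le(\rho-s(t))\frac{t-t'}{t+\rho}.
\]
It follows that
\[
t\|p-p'\|\le s(t)\,t\|e-e'\|+t\,(s(t')-s(t))\le(s(t)+\rho)\|c-c'\|\le2\rho\|c-c'\|.
\]

\section{Proof of Lemma~\ref{lem:minmax}}\label{app:minmax}
A sublevel set of $m_i$ is closed and lies in the projection of a sublevel set of $\V$, so it is compact. From $M'=t+s(t)$ one obtains
\begin{equation}\label{eq:gradM}
\nabla_cM(\|o_i-c\|)=c-S_i(c),\qquad c\ne o_i.
\end{equation}
Since $\nabla_\theta\V=\mathcal{D}\sigma^\top(\sigma-p)+\nabla h$, this proves part 1). Together with Lemma~\ref{lem:saddle}, it also proves part 2) when $\sigma(\theta)\neq o_i$.

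Now let $\theta$ be a local minimizer with $\sigma(\theta)=o_i$, let $r<n$, and put $A:=\mathcal{D}\sigma(\theta)$. The one-sided directional derivatives of $m_i$ at $\theta$ are nonnegative, that is,
\[
s(0)\|A\xi\|+\langle\nabla h(\theta),\xi\rangle\ge0\qquad\text{for all }\xi\in\R^r.
\]
Thus $\nabla h(\theta)$ is orthogonal to $\ker A$, and $\nabla h(\theta)=A^\top y_0$ for some $y_0$ in the range of $A$. Choosing $\xi$ with $A\xi=-y_0$ gives $\|y_0\|\le s(0)$. As $r<n$, the kernel of $A^\top$ is nontrivial. Adding a suitable element of it to $y_0$ gives a vector $y$ with $\|y\|=s(0)$ and $A^\top y=\nabla h(\theta)$. The point $p:=o_i+y$ belongs to $S_i(o_i)$, so $\nabla_p\V(p,\theta)=0$. Also, $\nabla_\theta\V(p,\theta)=-A^\top y+\nabla h(\theta)=0$. This proves part 2).

For part 3), put $c:=\sigma(\theta)$ and $\bar c:=\sigma(\bar\theta)$. Then
\[
a(p)=\big\langle v,\ p-\tfrac12(c+\bar c)\big\rangle+h(\bar\theta)-h(\theta).
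\]
If $v=0$, any $q\in S_i(c)$ has the required properties. Otherwise $c_t:=\bar c+tv$ equals $o_i$ for at most one $t$, and we set $q:=\int_0^1S_i(c_t)\,dt$. This point lies in $\B_i$ by convexity. Integrating \eqref{eq:gradM} along the segment gives
\[
M(\|o_i-\bar c\|)-M(\|o_i-c\|)=\int_0^1\langle v,S_i(c_t)-c_t\rangle\,dt=\big\langle v,\ q-\tfrac12(c+\bar c)\big\rangle,
\]
which is the claimed identity. Finally, take $\bar p\in S_i(\bar c)$. By part 3) of Lemma~\ref{lem:saddle},
\[
\|o_i-\bar c\|\big(\|q-\bar p\|+\|\bar p-p\|\big)\le\int_0^12\rho t\|v\|\,dt+2\rho\|v\|=3\rho\|v\|.
\]

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}
Let $(\V,\Theta)$ have positive gap, and use Step~1 in the proof of Theorem~\ref{thm:upper}. If $t_1\le d$, then \eqref{eq:start} bounds the gap by $2\rho d$. If $t_1>d$, then $\sigma(\bar\theta_1)\notin\B_1$, and \eqref{eq:far} bounds the gap by $\frac12(d+s_1)^2-\frac12(d-s_1)^2\le2\rho d$.

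The lower bound comes from the construction of \cite[Lemmas~2 and~3]{WT}, which we recall for general $n$. Let $\mathcal{T}(\cdot,\theta)$ be the rotation by $\theta$ about $o_1$ in a plane containing $0$ and $o_1$, and let $\V=V_{nav}\circ\mathcal{T}+\gamma_\theta\theta^2/2$. This is a set-point navigation function. At a critical point, $\nabla V_{nav}(\mathcal{T}(p,\theta))=0$, and hence $\theta=0$. The only undesired critical point is thus $(S_1(0),0)$. For $\Theta=\{\pi\}$ the gap equals $2s(d)d-\gamma_\theta\pi^2/2$, which exceeds $2r_od$ for small $\gamma_\theta>0$.

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}
We construct $\V$ on $\mathcal{X}\times(-\tau,\tau)$, with switching variable $t$ and $\sigma(t)=t\nu$. The substitution $t=\tau\tanh\theta$ then gives a function on $\mathcal{X}\times\R$ with the same gap.

Each $x_i$ has constant sign, so A1 implies $2\lambda\tau\le X$. Hence $\eta:=\lambda\tau/(8X)<1$. Put
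\[
t_0:=0,\qquad t_j:=\frac{4X}{\lambda}\,\eta^{2^{D-j}},\quad j=1,\dots,D.
\]
Then $t_0<t_1<\dots<t_D=\tau/2$ and $Xt_{j-1}\le\lambda t_j^2/4$. Let $\xi_1<\dots<\xi_K$, with $0\le K\le D$, be the distinct positive functions among the $x_i$. Given $\epsilon>0$, choose a smooth function $y$ on $[0,\tau)$ such that
\begin{itemize}
\item[a)] $y(t)=2t$ near $0$, $y(t)>t$ for $t>0$, and $\int_0^\tau y=\infty$;
\item[b)] $y<\xi_j$ on $[0,t_j)$ and $y>\xi_j$ on $(t_j,\tau)$, for $j=1,\dots,K$;
\item[c)] $\int_{t_{j-1}}^{t_j}(\xi_j-y)\le\epsilon$, for $j=1,\dots,K$.
\end{itemize}
Such a function exists because the graphs of the $\xi_j$ are disjoint and lie above the level $\tau$. One lets $y$ rise quickly after $t_{j-1}$ to just below $\xi_j$, follow $\xi_j$ closely, and cross it once, at $t_j$. After $t_K$ it increases to infinity.

Define $h(t):=\int_0^ty-t^2/2$ for $t\ge0$. Replacing $\nu$ by $-\nu$ turns $x_i(t)$ into $-x_i(-t)$ and preserves A1 and A2, so the same construction defines $h$ for $t\le0$. By a), $h(t)=t^2/2$ near $0$, $h>0$ elsewhere, and $h\to\infty$ as $|t|\to\tau$. Thus $h$ is smooth, and \eqref{eq:class} is positive definite with compact sublevel sets.

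By symmetry, it suffices to consider critical points with $t\ge0$. There
\[
\V(p,t)=V_{nav}(p)-t\langle\nu,p\rangle+\int_0^ty,
\]
so a critical point satisfies $y(t)=\langle\nu,p\rangle$. By Lemma~\ref{lem:saddle}, it also satisfies $p=t\nu$ or $p=S_i(t\nu)$ for some $i$. In the first case, a) gives $(p,t)=(0,0)$. In the second case $x_i(t)=y(t)\ge0$, so $x_i=\xi_j$ for some $j$, and b) gives $t=t_j$. Using A1, c), and $\xi_j-y\le X$, we obtain
\begin{align*}
\mu(p,t_j)&=\int_0^{t_j}\big(\xi_j(t)-\xi_j(t_j)\big)\,dt-\int_0^{t_j}\big(\xi_j(t)-y(t)\big)\,dt\\
&\ge\frac{\lambda t_j^2}{2}-Xt_{j-1}-\epsilon\ \ge\ \frac{\lambda t_1^2}{4}-\epsilon\ =\ \frac{X\tau}{2}\,\eta^{2^D-1}-\epsilon.
\end{align*}
Since $\epsilon$ is arbitrary, the claim follows.

\section{Proof of Corollary~\ref{cor:cubes}}\label{app:cubes}
Distinct centers are at distance at least $1$ from each other, and $d=\sqrt n\ge3\rho$. Assumption~\ref{ass:disjoint} therefore holds, and the claim for $r\ge n$ follows from Theorem~\ref{thm:vector}.

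For the upper bound, we verify C1 with $L=1$ and $w=1/D$. Let $Q$ be the set of centers with at most one point removed. Suppose that $Q_k$ meets each of the $2^n$ rays spanned by the vectors $\omega$. Then $\max_{o\in Q_k}\langle v,o\rangle\ge\max_\omega\langle v,\omega\rangle\ge\|v\|$ for all $v$, so $\conv Q_k$ contains the unit ball. If $j\omega,j'\omega\in Q_k$ and $j<j'$, it consequently contains $j\omega\oplus(1-j/j')\mathbb{B}$, where $1-j/j'\ge w$. Passing to $Q_{k+1}$ thus removes at most one point from each ray.

Every ray starts with at least $D-1$ points, so this argument applies for $k=1,\dots,D-1$. Some ray starts with $D$ points, and hence $Q_D\ne\emptyset$. The upper bound follows from \eqref{eq:main} with $J=0$, because $R\le2\sqrt nD$ gives
\[
4\rho R\le12\sqrt nD^2\rho,\qquad64\rho^2R/w^3\le(12\sqrt nD^2\rho)^2.
\]

For the lower bound, let $\nu$ be the first coordinate vector and let $\tau=1/4$. For $o_i=j\omega$ and $|t|\le\tau$,
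\[
1\le\|o_i-t\nu\|\le\tfrac54\sqrt nD,\qquad\tan^2\alpha_i=\frac{(n-1)j^2}{(j\omega_1-t)^2}\ge\frac{16}{25}.
\]
By \eqref{eq:x}, the function $x_i$ depends only on $j$ and $\omega_1$, and $j\le\omega_1x_i\le j+\rho$. This gives A2, as well as $\tau<|x_i|\le X:=2D$. Since $\sin^2\alpha_i\ge16/41$, $r_s\le r_o/4$ and $r_o\ge4\rho/5$, we have
\[
r_o\sin^2\alpha_i-r_s\cos^2\alpha_i\ge r_o/5\ge4\rho/25.
\]
By \eqref{eq:xprime}, A1 holds with $\lambda:=\rho/(8\sqrt nD)$. Proposition~\ref{prop:scalar} and the monotonicity of $\delta^*$ in $r$ give the stated bound.

\section{Proof of Corollary~\ref{cor:generic}}\label{app:generic}
Choose $\nu$ parallel to no $o_i$ and such that the numbers $\langle\nu,o_i\rangle$ are distinct and nonzero. Fix $0<\tau<\min_i|\langle\nu,o_i\rangle|$. No center lies on the line spanned by $\nu$, so there is $\kappa_0\in(0,1/2]$ with $\sin^2\alpha_i\ge2\kappa_0$ on $[-\tau,\tau]$ for all $i$. For small $\rho$, the segment meets no $\B_i$. If $r_s\le\kappa_0r_o$, then $r_o\ge\rho/2$, and \eqref{eq:xprime} gives $x_i'\le-\lambda$ with
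\[
\lambda:=\frac{\kappa_0\rho}{2(\max_i\|o_i\|+\tau)}.
\]
Moreover, $|x_i-\langle\nu,o_i\rangle|\le\rho$. For small $\rho$, Proposition~\ref{prop:scalar} therefore applies with $D=N$ and a fixed $X$. This proves part 1).

For part 2), choose $w\in(0,\ell]$ such that no $n+1$ centers lie in a slab of width less than $w$. Then apply Theorem~\ref{thm:upper} under C2, with $J=0$ and $\rho\le w/6$.

The upper bound in part 3) follows from part 2), since $\lceil(4D-1)/4\rceil=D$. For the lower bound, let $\nu$ point to the midpoint of an edge. The vertices then make the angles $\pm(2k-1)\pi/(4D)$, $k=1,\dots,2D$, with $\nu$, so none is parallel or orthogonal to $\nu$. Vertices that are mirror images in the line spanned by $\nu$ have the same function $x_i$, and different pairs have different values of $\langle\nu,o_i\rangle$. There are $D$ pairs of each sign, so the argument for part 1) applies with $D$ in place of $N$.

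\section{Proof of Corollary~\ref{cor:grid}}\label{app:grid}
If $\Lambda\le1$, the claim follows from \eqref{eq:start}. Assume that $\Lambda>1$, and put $w:=\ell/\sqrt n$ and $\gamma:=g/(2nL)$.

Let $Q$ be a set of centers. Suppose that $o\in Q_k$ has points of $Q_k$ on both sides of it along each of the $n$ axis-parallel lines through $o$. Then $\conv Q_k$ contains the cross-polytope with center $o$ and half-diagonals of length $\ell$. Its inradius is $w$, so $o\in Q_{k+1}$. The grid has $ng^{n-1}$ axis-parallel lines, and each step therefore removes at most $2ng^{n-1}$ points. In C1, some class has at least $g^n/L-1$ points, and its $w$-depth is thus at least $\gamma-1$. Hence C1 holds with $D:=\lceil\gamma-1\rceil$.

We have $R\le\sqrt n\,g\ell=ngw$ and $\rho\le w/6$, so $64\rho^2R/w^3\le2ng$. For $J:=\lceil\log_2(4ng)\rceil$, the base in \eqref{eq:main} is at most $1/2$. Moreover, $2^{D-J-1}\ge2^{\gamma-2}/(8ng)=\Lambda>1$, so $J<D$. Theorem~\ref{thm:upper} gives $\delta^*(r,L)\le4\rho R\cdot2^{1-\Lambda}$, as claimed.

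\end{document}
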